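\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\DeclareMathOperator{\cost}{cost}
\DeclareMathOperator{\poly}{poly}
\newcommand{\A}{\mathcal{A}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\allowdisplaybreaks

\begin{document}
\title{Observable Perfection in Two-Player Zero-Sum Games:\\ Generic Uniqueness and Polynomial-Time Approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The standard refinements of Nash equilibrium often leave a continuum of responses to an opponent's mistake. Ganzfried introduced observable perfect equilibrium and showed that it selects a single response in one small poker game. We show that this reflects a general theorem about finite two-player zero-sum games with perfect recall. Call a sequential equilibrium an \emph{observable perfect assessment} if its beliefs at every information set are concentrated on the histories whose mistakes have the smallest total cost. In Ganzfried's one-step zero-sum games, every observable perfect response arises in this way. We prove that for every game tree, and all zero-sum payoffs outside a set of measure zero, there is exactly one such assessment. It determines both players' actions and beliefs everywhere in the tree, and it is the common zero-temperature limit of all agent logit equilibria and of the entropy-regularized equilibria. We also give an algorithm that applies to all rational zero-sum games with payoffs in $[0,1]$. In time polynomial in the input length and $\log(1/\delta)$, it comes within $\delta$ of an observable perfect assessment of a game whose payoffs differ by at most $\delta$. For all but an exponentially small fraction of payoff vectors, this yields the unique assessment of the given game to exponential precision in polynomial time.
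\end{abstract}

\section{Introduction}
\label{se:intro}
An agent for a two-player zero-sum game must act at every information set, including those that are reached only after a mistake. Nash equilibrium usually permits many responses there, and the choice among them matters in practice~\cite{KLS}. Ganzfried~\cite{G22} exhibited a poker game in which the trembling-hand perfect, quasi-perfect and extensive-form proper equilibria allow any calling probability in $[\frac12,\frac23]$ against a mistaken bet. He proposed that we should instead regard the opponent as being as rational as our observations allow. The resulting concept, observable perfect equilibrium, selects $\frac59$. This example raises two questions. Does the principle determine play in general games, where both players may err repeatedly and some of their actions are hidden? If so, can that play be computed?

We formalize the principle as a condition on beliefs: a player explains what he has seen by a history of least total cost. For any game tree and generic zero-sum payoffs, exactly one sequential equilibrium satisfies this condition (Theorem~\ref{th:unique}). It can be approximated in polynomial time, up to an exponentially small change in the payoffs (Theorem~\ref{th:alg}), and for most payoffs no change is needed (Corollary~\ref{co:most}). Ganzfried defines his concept formally for one-step games and sketches an extension that perturbs the observed path of play. Our extension is different, and we relate the two only in one-step zero-sum games (Proposition~\ref{pr:onestep}).

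Throughout, a \emph{game} is a finite two-player zero-sum extensive-form game with perfect recall and positive chance probabilities. Its tree has $N$ nodes, leaf set $Z$, and collection of information sets $\I$. At leaf $z$, player 2 pays $u(z)$ to player 1. The actions at information set $I$ form the set $A(I)$. These sets are disjoint, and their union $\A$ has at most $N$ elements. For $a\in\A$, let $I(a)$ be its information set, and let $\chi_a$ be $1$ if $a$ belongs to player 1 and $-1$ otherwise. We write $a\prec h$ if $a$ is on the path to node $h$, and $\one_h\in\{0,1\}^{\A}$ for the indicator vector of these actions. The product of the chance probabilities on the path is $c(h)$, and $c_{\min}=\min_h c(h)$. Logarithms are in base 2 and distances are in the maximum norm.

An \emph{assessment} $(\sigma,\mu)$ consists of a behavioral strategy profile $\sigma$ and a probability distribution $\mu$ on the nodes of each information set. It is \emph{consistent} if it is a limit of totally mixed profiles with the beliefs given by Bayes' rule. Totally mixed profiles will always carry these beliefs. Let $U_\sigma(h)$ be player 1's expected payoff starting from $h$. The \emph{value} and the \emph{loss} of an action are
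\[
q(a)=\chi_a\sum_{h\in I(a)}\mu(h)\,U_\sigma(ha),
\qquad
\ell(a)=\max_{b\in A(I(a))}q(b)-q(a).
\]
Both are continuous in $(u,\sigma,\mu)$. A consistent assessment is a \emph{sequential equilibrium} if and only if every action played with positive probability has loss zero~\cite{KW,HJS}. Kreps and Wilson~\cite{KW} showed that generic general-sum payoffs admit finitely many equilibrium distributions over leaves. Behavior off the path of play is not determined in this way: Section~\ref{se:poker} gives an open set of zero-sum payoffs with a continuum of sequential equilibria.

One way to select an equilibrium is to add noise and let it vanish. An \emph{agent logit equilibrium} at temperature $\tau>0$ is a profile with $\sigma(a)\propto 2^{q(a)/\tau}$ at every information set. McKelvey and Palfrey~\cite{MP} proved that limits of such profiles as $\tau\to0$ are sequential equilibria, and proposed following the branch that starts at uniform play. Entropy regularization is a related device used in reinforcement learning~\cite{Per,MMD,Sok}. Perolat et al.~\cite{Per} proved that the regularized equilibrium is unique at each \emph{positive} temperature, and Leal~\cite{Leal} has studied which equilibria regularized solvers select in small games. We show that for generic payoffs every logit branch and every fixed reference policy lead to the same limit, which is described by a finite system of inequalities.

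On the computational side, the closest idea is Dresher's procedure~\cite{Dre}, which repeatedly maximizes the smallest gain from an opponent's mistake. Miltersen and S{\o}rensen~\cite{MS} adapted it to compute normal-form proper equilibria of game trees. Max-margin subgame solving~\cite{Mor} uses a similar objective, and reach subgame solving~\cite{BS} adds up the opponent's mistakes along a path. Our algorithm draws on these ideas, but our losses are conditional on beliefs, and the beliefs depend in turn on the losses. Polynomial-time methods for other refinements~\cite{FGS,HL,G26} use trembles that are powers of one small parameter with polynomially bounded integer exponents. Here the exponents are unknown real numbers. Solving the regularized game in fixed-point arithmetic is also too slow, since probabilities of order $2^{-1/\tau}$ require about $1/\tau$ bits. To our knowledge, neither generic uniqueness of the logit limit nor an algorithm for it with running time polynomial in $\log(1/\delta)$ has appeared before.

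\section{Observable Perfect Assessment}
\label{se:opa}
Suppose that we reach an information set which should not have been reached. Each of its nodes offers an explanation, consisting of the mistakes on the path to that node. An opponent who is as rational as possible is one who has given up as little as possible.

\begin{definition}
The \emph{cost} of a node is $\cost(h)=\sum_{a\prec h}\ell(a)$. A sequential equilibrium $(\sigma,\mu)$ is an \emph{observable perfect assessment} (OPA) if, for every information set $I$ and every $h\in I$,
\[
\mu(h)>0\quad\Longrightarrow\quad \cost(h)=\min_{h'\in I}\cost(h').
\]
\end{definition}

By perfect recall, a player's own mistakes contribute equally to all nodes of his information set, so only the opponent's mistakes are being compared.

We first relate this definition to the original one~\cite{G22}. In a \emph{one-step game}, player 1 is dealt a uniformly random private type $t$ and chooses a public action, to which player 2 responds. Given an observed action $a$, the game $G_\epsilon$ adds the constraint $\sum_t\sigma(a\mid t)\ge\epsilon$. An \emph{observable perfect equilibrium relative to $a$} is a limit of Nash equilibria of $G_\epsilon$ as $\epsilon\to0$. In zero-sum games one always exists, and it is a Nash equilibrium~\cite{G22}.

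\begin{proposition}
\label{pr:onestep}
In a one-step zero-sum game, every observable perfect equilibrium $\sigma$ relative to $a$ agrees with some OPA on player 1's strategy and on the response to $a$. In particular, if the OPA is unique, then it gives the unique observable perfect response to every action.
\end{proposition}

\begin{proof}
Let $V(t)$ be the equilibrium payoff of type $t$. After an action that is played under $\sigma$, Bayes' rule gives a belief on types with loss zero.

Suppose that $a$ is not played. Let $\sigma^k\to\sigma$ be equilibria of the perturbed games, and pass to a subsequence along which their posteriors after $a$ converge to some $\nu$. The response to $a$ is optimal against $\nu$. Suppose that $\nu(t)>0$ and that type $t'$ loses strictly less from $a$ than $t$ does. For large $k$ the same holds under $\sigma^k$, and $\sigma^k(a\mid t)>0$ and $\sigma^k(a\mid t')<1$. Type $t$ can then move a small probability from $a$ to a best action while $t'$ moves the same probability to $a$. This is feasible and profitable, a contradiction. So $\nu$ is supported on types of least loss.

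For any other unplayed action $b$, consider the matrix game in which player 2 chooses a response $j$ to maximize $V(t)-u(t,b,j)$ and an adversary chooses $t$. Its value is nonnegative because $\sigma$ is a Nash equilibrium. Use an optimal pair of strategies as the response and the belief after $b$. The values $V(t)$ do not change, the response is optimal against the belief, and the belief is supported on types of least loss. Finally, any beliefs after unplayed actions are consistent in a one-step game, since player 1 can tremble in the required proportions.
\end{proof}

We now turn to general games.

\begin{theorem}
\label{th:unique}
In every two-player zero-sum game with perfect recall, the set of OPAs is nonempty, compact and connected. For every tree and choice of chance probabilities, there is exactly one OPA for all $u\in\R^Z$ outside a semialgebraic set of dimension less than $|Z|$.
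\end{theorem}

Some exceptional set is necessary, since every consistent assessment is an OPA when $u$ is constant. The proof uses three lemmas. The first shows that the incentives of both players can be adjusted independently without leaving the class of zero-sum games.

\begin{lemma}
\label{le:adjust}
For every assessment and every $d\in\R^{\A}$, there are payoffs $u'$ with $\|u'-u\|\le2N\|d\|$ under which each value $q(a)$ changes by $d(a)$ plus a constant depending only on $I(a)$.
\end{lemma}

\begin{proof}
Put $\bar d(a)=d(a)-\sum_{b\in A(I(a))}\sigma(b)d(b)$ and $u'(z)=u(z)+\sum_{a\prec z}\chi_a\bar d(a)$. In the value of $a$, the terms from later actions have mean zero. The terms from earlier actions are the same for all actions at $I(a)$. The remaining term is $\bar d(a)$.
\end{proof}

Call a totally mixed profile \emph{$(\tau,\beta)$-logit} if
\[
\bigl|\ell(a)-\tau\log(1/\sigma(a))\bigr|\le\beta\qquad\text{for all }a\in\A.
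\]
If $q(a)+\tau\log(1/\sigma(a))$ varies by at most $\beta$ within each information set, then $\sigma$ is $(\tau,\beta+\tau\log N)$-logit. Indeed, the expression inside the absolute value is at most $0$ for a best action and at least $-\tau\log N$ for a most likely one.

\begin{lemma}
\label{le:limit}
If $u^k\to u$ and $\tau_k,\beta_k\to0$, then every limit point of profiles that are $(\tau_k,\beta_k)$-logit for $u^k$ is an OPA for $u$. Conversely, given an OPA for $u$ and any sequence $\tau_k$ tending to zero sufficiently fast, the OPA is a limit of $(\tau_k,\beta_k)$-logit profiles for $u$ with $\beta_k\to0$.
\end{lemma}

\begin{proof}
A limit point is consistent, and the losses converge along the corresponding subsequence. An action with positive limiting loss has probability tending to zero. For $h,h'$ in one information set, $\tau_k\log(\mu^k(h)/\mu^k(h'))$ tends to $\cost(h')-\cost(h)$. So $\mu(h)=0$ unless $h$ has least cost.

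Conversely, let totally mixed profiles $\sigma^k$, with beliefs $\mu^k$, converge to an OPA $(\sigma,\mu)$ with losses $\ell$. Take any $\tau_k\to0$ with $\tau_k\log\sigma^k(a)\to0$ for all $a$, and set $\hat\sigma^k(a)\propto\sigma^k(a)2^{-\ell(a)/\tau_k}$. The normalizing constants tend to 1, since $\sigma$ uses only actions of loss zero. Thus $\hat\sigma^k\to\sigma$. The new beliefs at $I$ are proportional to
\[
(1+o(1))\,\mu^k(h)\,2^{-(\cost(h)-\min_I\cost)/\tau_k}.
\]
The last factor is at most 1 and equals 1 on the support of $\mu$, so these beliefs converge to $\mu$. Both the loss of $a$ under $\hat\sigma^k$ and $\tau_k\log(1/\hat\sigma^k(a))$ therefore tend to $\ell(a)$.
\end{proof}

For totally mixed $\sigma$, define the transformed payoffs $u^\sigma(z)=u(z)-\tau\sum_{a\prec z}\chi_a\log\sigma(a)$. We call $\sigma$ a \emph{$\tau$-regularized equilibrium} if all its losses vanish under $u^\sigma$. The transformation and the uniqueness statement below are due to Perolat et al.~\cite{Per}; see also~\cite{Sok}. We include a proof for our setting.

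\begin{lemma}
\label{le:reg}
For each $\tau>0$ there is exactly one $\tau$-regularized equilibrium. It depends continuously on $u$ and is $(\tau,3\tau N\log N)$-logit.
\end{lemma}

\begin{proof}
Up to a constant depending on $I(a)$, the value of $a$ under $u^\sigma$ is
\begin{equation}
\label{eq:reg}
q(a)+\tau\log(1/\sigma(a))+\tau b_\sigma(a),
\end{equation}
where $b_\sigma(a)$ is an expected signed sum of the entropies of later decisions. This term is continuous in $\sigma$, and $|b_\sigma(a)|\le N\log N$. The logit property follows. Regularized equilibria are the fixed points of the map sending $\sigma$ to the profile proportional to $2^{q(a)/\tau+b_\sigma(a)}$. For bounded $u$, all probabilities in the image of this map have a common positive lower bound. Brouwer's theorem gives existence, and continuity will follow from compactness and uniqueness.

Let $\sigma=(x,y)$ and $\sigma'=(x',y')$ be regularized equilibria. Let $P$ and $P'$ be the distributions on leaves generated by $(x',y)$ and $(x,y')$. In a totally mixed equilibrium each player is indifferent among all his strategies. Hence $u^\sigma$ has the same expectation under $P$ and $P'$, and so does $u^{\sigma'}$. Since $u^\sigma-u^{\sigma'}=\tau\log(P/P')$, we obtain
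\[
\sum_z\bigl(P(z)-P'(z)\bigr)\log\frac{P(z)}{P'(z)}=0.
\]
Every term is nonnegative, so $P=P'$. Every node is reached, so $x=x'$ and $y=y'$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:unique}]
Existence follows from Lemmas~\ref{le:limit} and~\ref{le:reg}. The conditions defining an OPA are closed, which gives compactness.

Suppose that the set of OPAs is the union of disjoint nonempty compact sets $S_0$ and $S_1$. By Lemma~\ref{le:limit}, we can approach a point of each $S_j$ by $(\tau_k,\beta_k)$-logit profiles $\sigma^{k,j}$, using the same $\tau_k,\beta_k\to0$ for both. By~\eqref{eq:reg}, their losses under the transformed payoffs tend to zero. Lemma~\ref{le:adjust} removes these losses, so $\sigma^{k,j}$ is the $\tau_k$-regularized equilibrium for some payoffs $u^{k,j}\to u$. As the payoffs move along the segment from $u^{k,0}$ to $u^{k,1}$, the regularized equilibrium and its beliefs move continuously from near $S_0$ to near $S_1$. For large $k$ they pass through a point equidistant from the two sets. By Lemmas~\ref{le:limit} and~\ref{le:reg}, a limit of such points is an OPA. It is equidistant from $S_0$ and $S_1$, which is impossible. This proves connectedness.

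It remains to show that the set is generically finite. We count dimensions, in the manner of~\cite{KW,BZ}. The set $\mathcal E$ of triples $(u,\sigma,\mu)$ in which $(\sigma,\mu)$ is an OPA for $u$ is semialgebraic. Fix the supports of $\sigma$ and $\mu$. Let $W\subseteq\R^{\A}$ be spanned by the unit vectors of the supported actions, and by the vectors $\one_h-\one_{h'}$ for supported nodes $h,h'$ in a common information set. Choose a basis of $W$ consisting of all these unit vectors and some of the differences.

A consistent assessment with these supports is determined by $\sigma$ and by the odds $\mu(h)/\mu(h')$ for the differences in the basis. Indeed, for an approximating sequence $\sigma^k$, these data determine $\lim_k\langle d,\log\sigma^k\rangle$ for each basis vector $d$. They therefore determine it for all $d\in W$, which fixes all odds between supported nodes. Since the probabilities at each information set sum to 1, these assessments form a set of dimension at most $\dim W-|\I|$.

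Now fix one such assessment. The linear map
\[
u\longmapsto\Bigl(\sum_{b\in A(I(a))}\sigma(b)q(b)-q(a)\Bigr)_{a\in\A}
\]
takes its values in the space of vectors with $\sigma$-mean zero at every information set. It is onto this space by Lemma~\ref{le:adjust}. The space has dimension $|\A|-|\I|$ and contains $W^\perp$. If the assessment is an OPA for $u$, then the image of $u$ is $\ell$, and $\ell\in W^\perp$ by definition. So $u$ lies in a subspace of codimension $\dim W-|\I|$.

Adding the two counts gives $\dim\mathcal E\le|Z|$. By Hardt's triviality theorem~\cite[Theorem~9.3.2]{BCR}, the payoffs with an infinite fiber in $\mathcal E$ form a semialgebraic set of dimension less than $|Z|$. Every other fiber is finite, nonempty and connected, and hence is a single point.
\end{proof}

Regularization is often taken relative to a totally mixed \emph{reference policy} $\pi$, by replacing $\log\sigma(a)$ with $\log(\sigma(a)/\pi(a))$ in $u^\sigma$.

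\begin{corollary}
\label{co:limit}
Suppose that the OPA is unique, as it is for generic zero-sum payoffs. As $\tau\to0$, all agent logit equilibria converge to it, in both strategies and beliefs. So do the regularized equilibria for every fixed reference policy.
\end{corollary}

\begin{proof}
Agent logit equilibria are $(\tau,\tau\log N)$-logit. A fixed reference policy amounts to a change of order $\tau$ in $u$. Apply Lemmas~\ref{le:limit} and~\ref{le:reg} and compactness.
\end{proof}

\section{Computation}
\label{se:alg}

\begin{theorem}
\label{th:alg}
There is an algorithm whose input is a two-player zero-sum game with perfect recall, rational chance probabilities and rational payoffs $u\in[0,1]^Z$, together with $\delta\in(0,1)$. In time polynomial in the input length and $\log(1/\delta)$, it returns an assessment within $\delta$ of an OPA for some zero-sum payoffs $u'$ with $\|u'-u\|\le\delta$.
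\end{theorem}

We will construct an approximately logit profile at an exponentially small temperature. The key observation is that the value of an action hardly depends on events that are much rarer than the action itself. We can therefore fix probabilities in order of increasing cost, as in Dijkstra's algorithm. Each round solves a linear program covering polynomially many orders of magnitude. A max-margin program then tells us how many orders of magnitude can be skipped. Vavasis and Ye~\cite{VY} also skip empty scales, in the setting of interior-point methods.

Small numbers are stored as \emph{floats} $\rho2^e$, with the positive rational $\rho$ and the integer $e$ written in binary. Products and quotients of floats can be computed exactly, and sums to any polynomial number of significant bits, in polynomial time.

A \emph{weighting} is a map $w:\A\to[0,1]$, whose values need not sum to 1 at an information set. It defines the \emph{masses}
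\[
m_w(h)=c(h)\prod_{a\prec h}w(a),\qquad m_w(I)=\sum_{h\in I}m_w(h),\qquad m_w(a)=w(a)\,m_w(I(a)).
\]
Define $U_w(h)\in[0,N]$ as we defined $U_\sigma(h)$, with weights in place of action probabilities. If $m_w(I(a))>0$, define $q_w(a)$ from $U_w$ and the beliefs $m_w(h)/m_w(I(a))$.

An action is \emph{open} if its weight is positive, and an information set is \emph{settled} if it has an open action. The other actions at settled information sets are \emph{candidates}. Let $C_i$ be the set of candidates of player $i$, and let $C=C_1\cup C_2$. Actions at unsettled information sets are \emph{free}, and $f$ denotes the total mass of these information sets. Open actions will always have positive mass. By perfect recall, all of a player's actions that follow one of his candidates or free actions are then free.

A \emph{completion} for a player assigns a probability distribution to each of his unsettled information sets. Completions $x$ and $y$ for players 1 and 2 extend $w$ to a weighting $w[x,y]$, in which the candidates still have weight zero. For $a\in C$, put
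\[
Q(a;x,y)=\chi_a\sum_{h\in I(a)}\frac{m_w(h)}{m_w(I(a))}\,U_{w[x,y]}(ha).
\]
This depends on the owner's completion only after $a$. It does not depend on what the other player does after one of his own candidates.

Each settled information set receives a \emph{price} $r(I)$, and we write $r_a=r(I(a))$. The price approximates the value of $I$ to its owner plus the least cost of reaching $I$. Thus $r_a-Q(a;x,y)$ represents the least cost of a history ending in $a$. Define
\[
\kappa_1=\max_y\min_{a\in C_1,\,x}\bigl(r_a-Q(a;x,y)\bigr),\qquad
\kappa_2=\max_x\min_{a\in C_2,\,y}\bigl(r_a-Q(a;x,y)\bigr),
\]
and $\kappa=\min\{\kappa_1,\kappa_2\}$, where an empty minimum is $\infty$. The number $\kappa$ measures how expensive the next mistake can be made.

We write $O^*(t)$ for a quantity bounded in absolute value by $t$ times a fixed polynomial in $N$. These polynomials do not depend on the round or on the following parameters. Let $K$ be a sufficiently large fixed polynomial in $N$. Given $\beta\in(0,1)$, let $\eta$ be the largest power of two with $K^{N+1}\eta\le\beta$, and let $\tau=\eta^2$.

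The algorithm maintains $w$, the prices, and a \emph{scale} $s$, which is a power of two. We always write $\lambda=\tau\log(1/s)$. At the start of round $k$, with $\gamma=K^k\eta$, the invariants are
\begin{equation}
\label{eq:inv}
m_w(a)\ge s/\eta^2\ \text{ for all open }a,\qquad f\le s,\qquad \kappa\ge\lambda-\gamma.
\end{equation}
They hold for $k=1$ with $w=0$ and $s=1$. The following round is repeated until all actions are open.

\begin{enumerate}
\item Lower $s$ if necessary so that $f\le s$ and $\kappa\ge\lambda-3\gamma$, and so that in addition $f\ge s/4$ or $\kappa\le\lambda-\gamma$.

\item For each candidate $a$, choose a power of two $t_a$ with $s/\eta\le t_a\,m_w(I(a))\le4s/\eta$. Consider the zero-sum game in which each player chooses a completion, and a weight in $[0,t_a]$ for each of his candidates $a$. Together with the weights of the open actions, these choices form a weighting $v$. Player 1 receives
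\[
\Phi(v)=\sum_{z\in Z}m_v(z)u(z)+\sum_{a\in C}\chi_a(\lambda-r_a)\,m_v(a).
\]
Compute a $v$ from which neither player can gain more than $\eta^{3N+2}s$.

\item Find $\theta\in\{\eta,\eta^4,\dots,\eta^{3N+1}\}$ such that every candidate or free action $a$ is either \emph{heavy}, meaning $m_v(a)\ge\theta s$, or \emph{light}, meaning $m_v(a)\le2\eta^3\theta s$. The next weighting $w'$ is $v$ with the weights of light actions set to zero. At each newly settled $I$, choose a heavy action $a$ and set $r(I)$ to $\lambda+q_v(a)$, rounded to within $\eta$. The next scale is $s'=\eta^2\theta s/2$.
\end{enumerate}

\begin{lemma}
\label{le:alg}
The procedure stops after at most $N$ rounds and runs in time polynomial in the input length and $\log(1/\beta)$. Normalizing its final weights gives a $(\tau,\beta)$-logit profile.
\end{lemma}

\begin{proof}
We analyze a round that begins with~\eqref{eq:inv}, using the values of $s$ and $\lambda$ after Step 1. The implementation of the steps is given at the end.

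\medskip\noindent\emph{Estimates.}
Let $v$ be any weighting allowed in Step 2, with completions $x,y$. Settled information sets have mass at least $s/\eta^2$, so $t_a\le4\eta$. A node with $m_w(h)>0$ has the same mass under $v$. Any other node lies below a first action that is free or a candidate. Masses do not increase along a path, so
\begin{equation}
\label{eq:new}
m_w(h)=0\quad\Longrightarrow\quad m_v(h)\le4s/\eta.
\end{equation}
Thus passing from $w$ to $v$ multiplies the mass of a settled information set by $1+O^*(\eta)$ and changes its beliefs by $O^*(\eta)$. Setting the candidate weights to zero changes each $U_v(h)$ by $O^*(\eta)$. Hence
\begin{equation}
\label{eq:qQ}
q_v(a)=Q(a;x,y)+O^*(\eta)\qquad(a\in C).
\end{equation}
Define the \emph{gain} $G(a;x,y)=\lambda-r_a+Q(a;x,y)$. Since $\lambda$ never decreases, $r_a\le\lambda+N+1$. For a candidate $a$, Step 1 also gives $\lambda-3\gamma\le\kappa\le r_a+N$. So $\lambda-r_a$ and $G$ are $O^*(1)$.

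Sort the leaves by their first action that is not open. Leaves with no such action contribute a constant $\Phi_0$ to $\Phi$, and those for which it is free contribute $O^*(s)$. Since $v(a)m_w(I(a))\le4s/\eta$ for each candidate, the preceding estimates give
\begin{equation}
\label{eq:expand}
\Phi(v)=\Phi_0+\Psi_1-\Psi_2+O^*(s),\qquad
\Psi_i=\sum_{a\in C_i}v(a)\,m_w(I(a))\,G(a;x,y).
\end{equation}

\medskip\noindent\emph{Optimality.}
From now on $v,x,y$ denote the solution found in Step 2. We claim that
\begin{equation}
\label{eq:deter}
G(a;x',y)\le O^*(\gamma)\qquad\text{for all }a\in C_1\text{ and all }x',
\end{equation}
and symmetrically for player 2. Let $y^*$ and $x^*$ attain $\kappa_1$ and $\kappa_2$. Each holds all of the opponent's gains to at most $3\gamma$. Player 2 could play $y^*$ and give his candidates weight zero, so $\Phi(v)-\Phi_0\le O^*(\gamma s/\eta)$ by~\eqref{eq:expand}. Suppose $G(a;x',y)>0$. Player 1 could give $a$ weight $t_a$ and his other candidates weight zero, following $x'$ after $a$ and $x^*$ elsewhere. This yields at least
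\[
\Phi_0+(s/\eta)\,G(a;x',y)-O^*(\gamma s/\eta).
\]
Comparing the two bounds proves~\eqref{eq:deter}.

Heavy actions may have mass far below the error in~\eqref{eq:expand}, so for them we use $\Phi$ itself. Let $a$ be free or a candidate, with $m_v(I(a))>0$. The terms of $\Phi$ containing the factor $v(a)$ sum to $\chi_a m_v(a)\tilde q_v(a)$, where $\tilde q_v(a)$ does not depend on the weights at $I(a)$ and
\[
\tilde q_v(a)=
\begin{cases}
q_v(a)+\lambda-r_a+O^*(\eta)&\text{if $a$ is a candidate,}\\
q_v(a)+O^*(\eta)&\text{if $a$ is free.}
\end{cases}
\]
The error comes from later candidates of the opponent, whose weights are at most $4\eta$. If $a$ is heavy, no deviation gains more than $\eta^{3N+2}s\le\eta\,m_v(a)$.

The owner of a heavy candidate could set its weight to zero, so $\tilde q_v(a)\ge-\eta$. Together with~\eqref{eq:qQ} and~\eqref{eq:deter}, this gives
\begin{equation}
\label{eq:tight}
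r_a-q_v(a)=\lambda+O^*(\gamma).
\end{equation}

Call $v'$ a \emph{$b$-variant} of $v$ if it differs from $v$ only in the completion that the owner of $b$ uses after $b$. Let $a$ be a heavy free action and let $b\in A(I(a))$. The owner could adopt the $b$-variant that maximizes $\tilde q(b)$ and move the weight of $a$ to $b$. This gains at least $m_v(a)(\max_{v'}\tilde q_{v'}(b)-\tilde q_v(a))$. Hence $q_{v'}(b)\le q_v(a)+O^*(\eta)$ for every $b$-variant. By the choice of the new prices,~\eqref{eq:tight} holds for heavy free actions too, and
\begin{equation}
\label{eq:slack}
r_b-q_{v'}(b)\ge\lambda-O^*(\gamma)\qquad\text{for every $b$-variant }v'
\end{equation}
whenever $I(b)$ is newly settled. By~\eqref{eq:qQ} and~\eqref{eq:deter}, inequality~\eqref{eq:slack} also holds for every $b\in C$.

\medskip\noindent\emph{Progress.}
If $f\ge s/4$, some free action has $m_v(a)\ge s/(4N)$. Otherwise $\kappa\le\lambda-\gamma$; say $\kappa_1\le\lambda-\gamma$. Then $G(a;x',y)\ge\gamma$ for some $a\in C_1$ and some $x'$. Player 1 could give $a$ weight $t_a$ and his other candidates weight zero, following $x'$ after $a$ and $x$ elsewhere. This leaves $\Psi_2$ unchanged and makes $\Psi_1\ge\gamma s/\eta\ge Ks$. So $\Psi_1\ge Ks-O^*(s)$ already at $v$. Gains are $O^*(1)$ and $K$ is large, so some candidate has mass at least $s$ under $v$. In either case there is a heavy action. Every round therefore opens an action, and there are at most $N$ rounds.

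\medskip\noindent\emph{Invariants.}
A node below a light action has mass at most $2\eta^3\theta s$ under $v$. Every other node has the same mass under $w'$ as under $v$. Hence every heavy action has $m_{w'}(a)\ge\theta s/2=s'/\eta^2$, and the previously open actions satisfy this bound as well. At an information set that remains unsettled, all actions are light and their weights under $v$ sum to 1. The new value of $f$ is therefore at most $2N\eta^3\theta s\le s'$.

For the last invariant, let $b$ be a candidate of player 1 under $w'$. Let player 2 use $y$ at his remaining unsettled information sets, and let player 1 use any completion. Let $v'$ be the $b$-variant of $v$ that follows this completion after $b$. The value of $Q(b;\cdot,\cdot)$ defined from $w'$ differs from $q_{v'}(b)$ in two ways. First, nodes below light actions are removed from $I(b)$. This changes the beliefs by $O^*(\eta)$, since $m_v(I(b))\ge\theta s$. Second, player 2's light actions at settled information sets are deleted from the continuation. Each of them is either an old candidate, of weight at most $4\eta$, or shares an information set with a heavy action and has weight at most $2\eta^3$. So the difference is $O^*(\eta)$.

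By~\eqref{eq:slack} and symmetry, the new value of $\kappa$ is at least $\lambda-O^*(\gamma)$. The new value of $\lambda$ is $\lambda+\tau\log(2/(\eta^2\theta))=\lambda+O^*(\eta)$. Thus~\eqref{eq:inv} holds with $K\gamma$ in place of $\gamma$.

\medskip\noindent\emph{Accuracy.}
Let $w^*$ be the final weighting, and let $a$ be heavy in the present round. By~\eqref{eq:new} we have $\theta s\le m_v(a)\le4Ns/\eta$, so $\tau\log(1/m_v(a))=\lambda+O^*(\eta)$. A node's mass never changes once it is positive. By~\eqref{eq:new}, a node that acquires mass in a later round receives at most $4s'/\eta=2\eta\theta s$. So the masses of each node under $v$ and $w^*$ differ by at most $2\eta\theta s$. Since $m_v(a)q_v(a)=\chi_a\sum_{z\succ a}m_v(z)u(z)$, and likewise for $w^*$, we get
\[
m_{w^*}(a)=(1+O^*(\eta))\,m_v(a),\qquad q_{w^*}(a)=q_v(a)+O^*(\eta).
\]
Every action is heavy in some round, so~\eqref{eq:tight} gives
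\[
q_{w^*}(a)+\tau\log(1/m_{w^*}(a))=r(I(a))+O^*(K^N\eta)\qquad\text{for all }a\in\A.
\]
The final weights at each information set sum to $1+O^*(\eta)$: at most $2N\eta^3$ is deleted when it is settled, and each later addition is at most $4\eta$. Normalizing $w^*$ to a profile $\sigma$ therefore multiplies all masses by $1+O^*(\eta)$ and changes all values by $O^*(\eta)$. As $m_\sigma(a)=\sigma(a)m_\sigma(I(a))$, the quantity $q(a)+\tau\log(1/\sigma(a))$ varies by $O^*(K^N\eta)$ within each information set. Hence $\sigma$ is $(\tau,\beta)$-logit.

\medskip\noindent\emph{Implementation.}
For Step 2 we use the sequence form~\cite{KMS}. For a candidate $a$, let $X(a)=v(a)/t_a\in[0,1]$. For a free action $a$, let $X(a)=v(a)X(a^-)$, where $a^-$ is its owner's previous action and $X(a^-)$ is read as 1 if that action is open or absent. Each player's variables range over a polytope, given by $0\le X\le1$ and $\sum_{a\in A(I)}X(a)=X(a^-)$ at his unsettled information sets. The function $(\Phi-\Phi_0)/s$ is a sum of at most $2N$ terms. Each is a coefficient of size $O^*(1/\eta)$ times at most one variable of each player. Round the coefficients to within $\eta^{3N+2}/(4N)$ and solve the rounded game exactly by linear programming. This gives the required accuracy. We use uniform distributions wherever $X(a^-)=0$. The rounded program has length $\poly(N,\log(1/\eta))$ in every round, so the rational parts of the weights do not grow from round to round.

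In the same way, $\kappa_i$ is the value of a sequence-form game in which player $i$ chooses a distribution over $C_i$ and a continuation. We can thus compute $\hat\kappa$ within $\gamma/2$ of $\kappa$, as well as $\hat f\in[f,2f]$. For Step 1, take the least power of two that is at least $\max\{\hat f,2^{-(\hat\kappa+2\gamma)/\tau}\}$, and replace $s$ by it if it is smaller than $s$. The required inequalities follow from~\eqref{eq:inv} and $\tau\le\gamma/2$. The maximum is positive, since if there are no candidates then a topmost node of an unsettled information set has positive mass.

For Step 3, estimate each mass $m_v(a)$ from below within a factor of 2. One of the $N+1$ disjoint intervals $[\eta^3\theta s,\theta s)$ contains no estimate, and its $\theta$ is as required.

It remains to bound the exponents. If there is a candidate, Step 1 raises $\lambda$ by $O^*(1)$, and hence $\log(1/s)$ by $O^*(1/\tau)$. If there is none, the new scale is at least $f\ge c_{\min}s_0^N$, where $s_0$ is the old scale, because every open weight is at least $s_0$. Step 3 adds $O^*(\log(1/\eta))$ to $\log(1/s)$. So $\log(1/s)$, and with it every exponent, has polynomially many bits throughout the $N$ rounds.
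\end{proof}

We now show that the profile found by the algorithm is close to an exact OPA of a nearby game. The idea is to turn near ties between costs into exact ties.

\begin{proof}[Proof of Theorem~\ref{th:alg}]
Let $D\subseteq\{-1,0,1\}^{\A}$ consist of the unit vectors and the vectors $\one_h-\one_{h'}$ for $h,h'$ in a common information set. Put $H=N\cdot N!$. Let $R\ge\log(2N)$ and $\beta$ be parameters, let $\sigma$ be the profile of Lemma~\ref{le:alg}, and write $L(a)=\log(1/\sigma(a))$.

By the pigeonhole principle, there is $R'=R(2H)^j$ with $0\le j\le|D|$ such that no $|\langle d,L\rangle|$ with $d\in D$ lies in $(R',2HR']$. Let $D'=\{d\in D:|\langle d,L\rangle|\le R'\}$. Cramer's rule, applied to a maximal nonsingular submatrix of the matrix with rows $D'$, gives a vector $L'$ such that $\langle d,L'\rangle=\langle d,L\rangle$ on $D'$ and $\sum_a|L'(a)|\le HR'$. Put $E=L-L'$. Then $\langle d,E\rangle$ is zero for $d\in D'$, and it has the same sign as $\langle d,L\rangle$ for the other $d\in D$. In particular $E\ge0$, and $E$ vanishes on the most likely action at every information set.

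Let $(\sigma^*,\mu^*)$ be the limit as $t\to\infty$ of the profiles proportional to $\sigma(a)2^{-tE(a)}$, with their beliefs. This assessment is consistent. It uses only actions with $E(a)=0$, and its beliefs at $I$ are supported on the minimizers of $\langle\one_h,E\rangle$.

Each action that disappears in the limit had probability at most $2^{-R}$. Comparison with a node minimizing $\langle\one_h,L\rangle$ shows that each node that disappears had belief at most $2^{-R}/c_{\min}$. The odds between the remaining nodes change only through the normalizing constants, which lie in $[1-N2^{-R},1]$. So $(\sigma^*,\mu^*)$ is within $O^*(2^{-R}/c_{\min})$ of $\sigma$ with its beliefs. Its losses therefore differ from $\tau E$ by
\[
O^*\bigl(2^{-R}/c_{\min}+\beta+\tau HR'\bigr).
\]
By Lemma~\ref{le:adjust}, a change of this order in the payoffs makes the losses exactly $\tau E$. For the changed payoffs, $(\sigma^*,\mu^*)$ is an OPA.

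Since $\tau\le\beta$ and $HR'\le2^{\poly(N)}R$, we can make both errors at most $\delta/2$ with $R$ and $\log(1/\beta)$ polynomial in the input length and $\log(1/\delta)$. We return $\sigma$ and its beliefs, rounded to within $\delta/2$.
\end{proof}

For most games, the change in payoffs has a negligible effect on the solution.

\begin{corollary}
\label{co:most}
Fix a tree with rational chance probabilities, and let $\epsilon,p\in(0,1)$. For all zero-sum payoffs $u\in[0,1]^Z$ outside a set of measure at most $p$, the OPA is unique and can be computed to within $\epsilon$. The running time, including the number of payoff bits read, is polynomial in the length of the description of the tree, $\log(1/\epsilon)$ and $\log(1/p)$.
\end{corollary}

\begin{proof}
Cover $[0,1]$ by $\lceil2/\epsilon\rceil$ intervals of length $\epsilon/2$. For each interval and each coordinate of an assessment, consider the set $Y$ of payoffs for which some OPA has that coordinate in that interval. This set is defined by a first-order formula with three quantifier blocks, $O(N)$ variables, and $O(N^2)$ polynomials of degree $O(N)$. One block selects the assessment, and the other two express consistency. By quantifier elimination~\cite{Ren}, $Y$ is described by the signs of $2^{\poly(N)}$ polynomials of degree $2^{\poly(N)}$. Its boundary therefore lies in the zero set of one nonzero polynomial of degree $2^{\poly(N)}$.

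The points of $[0,1]^m$ within distance $2\delta$ of the zero set of a nonzero polynomial of degree $d$ have volume at most $(2md)^{O(m)}\delta$~\cite[Theorem~1.1]{BL}. So the payoffs within $2\delta$ of the boundary of some $Y$ have measure at most $2^{\poly(N)}\delta/\epsilon$. Choose $\delta=\epsilon p\,2^{-\poly(N)}\le\epsilon/2$ to make this at most $p$. Exclude these payoffs and the null set of Theorem~\ref{th:unique}.

For any remaining $u$, truncate the payoffs to precision $\delta$ and apply Theorem~\ref{th:alg}. The output is within $\delta$ of an OPA for some $u'$ with $\|u'-u\|\le2\delta$. The vectors $u$ and $u'$ belong to the same sets $Y$. Hence each coordinate of that OPA is within $\epsilon/2$ of the corresponding coordinate of the unique OPA for $u$.
\end{proof}

\section{No-limit poker}
\label{se:poker}
Poker payoffs contain many ties, so uniqueness in a particular poker game has to be checked separately. We do this for the \emph{no-limit clairvoyance game}~\cite{CA} with any integer stack $n\ge1$. Each player antes $\frac12$, and player 1 privately learns whether he has a winning or a losing hand, each with probability $\frac12$. He either checks, which leads to a showdown, or bets $x\in\{1,\dots,n\}$. Player 2 calls or folds against a bet.

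In every Nash equilibrium, player 1 bets $n$ with a winning hand. With a losing hand he bets $n$ with probability $\frac n{n+1}$ and checks otherwise. Player 2 calls a bet of $n$ with probability $\frac1{n+1}$~\cite{G22}. Ganzfried determined the observable perfect response for $n=2$.

\begin{proposition}
The no-limit clairvoyance game has exactly one OPA for every $n$. After a bet of $x$, player 2 assigns probability $\frac{x+1}{2x+1}$ to a winning hand and calls with probability
\[
\alpha(x)=\frac{2n+1}{(n+1)(2x+1)}.
\]
\end{proposition}

\begin{proof}
An OPA exists by Theorem~\ref{th:unique}, and its strategies form a Nash equilibrium. A winning hand therefore earns $\frac12+\frac n{n+1}$, and a losing hand earns $-\frac12$. If a bet of $x$ is called with probability $\alpha$, its losses with the two hands are
\[
\ell_W=\frac n{n+1}-x\alpha,\qquad \ell_L=(x+1)\alpha-1.
\]
Thus $\ell_W-\ell_L=\frac{2n+1}{n+1}-(2x+1)\alpha$. If this difference is positive, player 2 is certain of a losing hand and $\alpha=1$, which makes it negative. If it is negative, he is certain of a winning hand and $\alpha=0$, which makes it positive. So it is zero, which gives $\alpha(x)$. Since $0<\alpha(x)<1$, player 2 is indifferent. His belief $\mu$ in a winning hand then satisfies $(1-2\mu)(x+\frac12)=-\frac12$, so $\mu=\frac{x+1}{2x+1}$.
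\end{proof}

For $n=2$ and $x=1$ we recover $\frac59$. By Corollary~\ref{co:limit}, this number is also the limit of the agent logit equilibria and of the regularized equilibria. This is so even though the calling probability $\frac12$ is part of an equilibrium and has greater entropy.

The same game shows that generic payoffs alone do not give uniqueness. Take $n=2$ and any $\alpha$ in a closed subinterval of $(\frac12,\frac23)$. All of player 1's unused actions then have positive losses. The bluffing probability, the response to a bet of 2, and the belief after a bet of 1 each solve a linear indifference equation with nonzero slope. These properties persist under small changes in the payoffs. Every nearby game therefore has a continuum of sequential equilibria, while almost every nearby game has just one OPA.

\section{Conclusion}
\label{se:conc}
We formalized the principle behind observable perfect equilibrium by requiring players to explain their observations with the least costly mistakes. In two-player zero-sum games with perfect recall and generic payoffs, this requirement determines all actions and beliefs. The resulting assessment is the zero-temperature limit of both logit response and entropy regularization. It can be approximated by linear programs in time polynomial in the size of the game and the number of digits required, up to an exponentially small change in the payoffs.

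Several questions remain. We have not shown how to approximate an OPA of an arbitrary game in polynomial time without changing its payoffs, or how to compute one exactly in polynomial time. Our algorithm uses very high precision, and a practical version would need a sharper error analysis. Finally, games with tied payoffs have a connected set of OPAs, so any isolated OPA is the only one. It would be useful to know which poker games with several betting rounds have one.

\end{document}
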